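# BOUNDED PERCEPTION, BOUNDED COMPUTATION AND DECIDING WITHOUT DELAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT:

An individual wants to act only when some phenomenon occurs. He prepares by studying cases in which it did occur, but he can attend to just k attributes of each case. This paper determines what he can learn in this way, for every fixed k and without any assumption of independence. It also determines what he loses if his capacity to compute is limited too.

We characterize the hypothesis spaces for which polynomially many cases enable him to act, with high probability, at the first good opportunity. The main result concerns spaces that include the hypothesis that the phenomenon always occurs. Whatever can be learned with k attributes per case and unlimited computation can be learned with 2k attributes in polynomial time, by one rule that serves all such spaces. The factor is exact: for every k ≥ 2, 2k−1 attributes do not suffice unless NP = RP.

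Below this bound, limited computation forces the individual to let good opportunities pass. Letting polynomially many pass is shown to be enough.

## 1. INTRODUCTION:

An investor wants to back a venture only if it will succeed. She can study earlier successes, but each study uncovers only a few facts. Later a proposal lies on her desk, complete in every detail, and she must say yes or no. Two things may keep her from answering correctly. The fragments she has collected may not contain the answer. Or they may contain it in a form that no feasible calculation can extract. This paper is about the relation between these two obstacles.

Schlag [1991] introduced a model of this situation. States are described by r binary attributes, and the set of states in which the phenomenon occurs is called a concept. The individual observes one attribute of his choice in each of a number of positive examples, and then waits for a state in which to act. Schlag restricts the possible concepts to conjunctions, on the ground that dependencies between attributes cannot be verified by observing them singly. He shows that a myopic choice of attributes is optimal when the priors are independent.

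His model raises a more basic question. If the individual can observe k attributes per example, which phenomena can he learn to act upon, and is there still a practicable way of doing so? We call k his span. For unbounded perception, learnability from positive examples was characterized by Natarajan [1987] and Shvaytser [1990]. For bounded perception the literature, starting with Ben-David and Dichterman [1998], has mainly treated particular classes, using examples of both kinds and allowing errors of both kinds.

We keep the phases of Schlag's game, but allow arbitrary hypothesis spaces and an arbitrary, unknown distribution of states. Except in theorem 2 we retain one feature of his hypothesis space: the individual cannot exclude in advance that the phenomenon always occurs.

Call a sum of terms, each depending on at most k attributes, a score. If the number of examples is not restricted, the learnable concepts turn out to be the following.

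| What is demanded | Concepts learnable with span k | The case k = 1 |
|---|---|---|
| no wrong decision, ever | zero sets of scores whose terms are all nonnegative | conjunctions |
| small error, acting at the first good opportunity | sets of minimizers of scores | conjunctions |
| small error, acting after a bounded number of good opportunities | sets on which a score exceeds a threshold | linear thresholds |

We also determine in each case when polynomially many examples suffice. The first two lines coincide for k = 1, which confirms Schlag's choice of hypothesis space. For k ≥ 2 they are far apart, and computation becomes an obstacle in the second line.

The main result gives the exact rate at which perception can replace computation there. Suppose that some procedure with span k, however much it computes, learns from polynomially many examples to act at the first good opportunity. Then a fixed rule with span 2k does so in polynomial time (theorem 3). This rule rotates its attention over all sets of 2k attributes, inverts one matrix, and acts in the first state that is not too surprising. Conversely, for every k ≥ 2 there is a natural hypothesis space that is learnable with span k, but on which every polynomial time procedure with span 2k−1 fails, unless NP = RP (theorem 4).

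For instance, let the phenomenon be that a configuration is optimal for an unknown objective with pairwise interactions and small integer coefficients. With one attribute per example it cannot be learned. With two or three the information is there, but using it at once is NP-hard. With four it is easy.

An individual in the middle range has to pay with delay. In some environments he must pass up a number of good opportunities that grows like a power of r. We show that polynomial delay is also sufficient (theorem 5).

## 2. THE MODEL:

Let Ω := {0,1}^r be the set of items, and let x(i) be the i-th attribute of the item x. A concept is a non-empty set C ⊆ Ω. A hypothesis space F specifies a family of concepts for each r. An environment is a pair (C,P), where C ∈ F and P is a distribution on Ω with P(C) > 0. The individual knows F but not the environment. The span k is a constant, and r ≥ 2k.

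(INITIAL PHASE)

- Nature fixes an environment (C,P).

(LEARNING PHASE)

- In each of n ≥ 1 rounds, nature draws an example from P(·|C).
- The individual observes at most k of its attributes. He chooses them one after the other, using everything he has seen so far.

(DECISION PHASE)

- Nature draws opportunities x₁, x₂, … from P. An opportunity is good if it lies in C and bad otherwise.
- The individual sees all attributes of each opportunity, but not whether it is good. He either waits or decides, and deciding ends the game.

All draws are independent. An algorithm describes the individual's behavior in both phases, and it may randomize.

An algorithm has **error ε and waste m** if in every environment, with probability at least 1−ε, it decides in one of the first m+1 good opportunities. In particular a bad decision has probability at most ε. The algorithm is **prompt** if m = 0. Following Schlag, it is **safe** if a bad decision has probability zero.

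F is **promptly learnable** with span k if for all r and ε there is a prompt algorithm with error ε whose number of rounds is bounded by a polynomial in r and 1/ε. F is **patiently learnable** if the same holds with polynomially bounded waste in place of zero waste.

These definitions put no limit on computation. We add the word **efficiently** if the algorithms are given by one program, with inputs r and 1/ε, whose running time up to the t-th opportunity is polynomial in r, 1/ε and t. The program may toss coins with rational biases.

Next we describe what can be perceived. For S ⊆ {1,…,r} let $\chi_S(x):=(-1)^{\sum_{i\in S}x(i)}$, and put

$$\varphi(x):=(\chi_S(x))_{|S|\le k}\in\mathbb R^d,\qquad d\le (r+1)^k .$$

A **score** is a function q = c·φ, and its **weight** is $\sum_S|c_S|$. The scores are exactly the polynomials of degree at most k on Ω. The absolute value of a score never exceeds its weight. The indicator of the event that at most k given attributes take given values is a score of weight 1.

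The **moments** of a distribution D are μ(D) := E_D φ. We write ‖·‖ for the maximum norm.

The first lemma says that the learning phase reveals the moments and nothing else. The **cyclic procedure** is the one that observes each set of k attributes in turn, N times each. It takes at most dN rounds.

**LEMMA 1:**

(i) Run an algorithm with span k once on examples from D and once on examples from D′. The two distributions of its history in the learning phase, including its own random choices, are at total variation distance at most $2^{k-1}n\,\|\mu(D)-\mu(D')\|$.

(ii) If $N\ge 2\gamma^{-2}\ln(2d/\delta)$, the cyclic procedure yields an estimate $\hat\mu\in[-1,1]^d$ that satisfies $\|\hat\mu-\mu(D)\|\le\gamma$ with probability at least 1−δ.

PROOF:

(i) Fix the random choices and the past observations. The next round has at most 2^k outcomes, and the indicator of each is a score of weight 1. So the two runs can be coupled to disagree in this round with probability at most $2^{k-1}\|\mu(D)-\mu(D')\|$. Sum over the rounds.

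(ii) Estimate each moment by an average of N observations. Apply Hoeffding's inequality and a union bound.

\* \* \* \*

The second lemma expresses that good opportunities may be rare.

**LEMMA 2:**

Let C ∈ F, let D be a distribution on C, and let T be a distribution on Ω∖C. If an algorithm with error ε is given examples from D and opportunities from T, it decides with probability at most ε.

PROOF:

Let a be the probability that it decides within t opportunities. In the environment (C, (1−τ)T+τD) the examples come from D, and a bad decision has probability at least (1−τ)^t a. Let τ tend to 0 and then t to infinity.

\* \* \* \*

## 3. SAFE DECISIONS:

We begin with Schlag's requirement of certainty. A concept is a k-CNF if it is an intersection of conditions, each involving at most k attributes. The positive half of the following theorem is essentially due to Valiant [1984] and Ben-David and Dichterman [1998]. It serves here as a benchmark.

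**THEOREM 1:**

Let Ω ∈ F. A safe algorithm with span k, finite waste and error less than 1 exists if and only if every concept in F is a k-CNF. In this case F is efficiently promptly learnable by safe algorithms.

PROOF:

"if": Call an assignment of values to k attributes a pattern. Use the cyclic procedure, and decide in the first opportunity all of whose patterns have been observed. A bad item has a pattern that occurs nowhere in C, so this is safe.

There are at most 2^k d patterns. Consider one that has probability p under P(·|C). It goes unobserved and then occurs in the first good opportunity with probability p(1−p)^N ≤ 1/N. Hence the error is at most 2^k d/N.

"only if": If C is not a k-CNF, there is an x ∉ C each of whose patterns occurs in some member of C. Consider the environment with concept Ω in which P is concentrated on x. There the algorithm decides by some time t with positive probability.

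Now let the concept be C and let P be uniform. Whatever the algorithm's random choices, with probability at least $2^{-r(n+t)}$ all its observations agree with x and the first t opportunities equal x. So it makes a bad decision with positive probability.

\* \* \* \*

## 4. PROMPT DECISIONS:

We now admit a small error but insist on the first good opportunity. Let B and C be concepts. A score q is an **η-certificate for C within B** if

$$q\ge 0 \text{ on } B,\qquad q\ge 1 \text{ on } B\setminus C,\qquad q\le\eta \text{ on } C .$$

A certificate lets an average speak about single items. If the examples come from B and the average of q is small, then items outside C must be rare among them. The next theorem states that every prompt algorithm implicitly relies on such scores. It holds for all hypothesis spaces.

**THEOREM 2:**

F is promptly learnable with span k if and only if there is a polynomial w such that, for all B, C ∈ F and all η ∈ (0,1/2], C has an η-certificate within B of weight at most w(r,1/η).

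If Ω ∈ F, only B = Ω needs to be checked. The condition becomes especially simple when the number of rounds is disregarded.

**COROLLARY 2:**

Fix r and let Ω ∈ F. Prompt algorithms with span k and arbitrarily small error exist if and only if every concept in F is the set of minimizers of a score.

Geometrically, these concepts correspond to the faces of the polytope of all possible moments. For k = 1 this polytope is a cube, and its faces are the conjunctions.

EXAMPLE: Let r be even, let C be the set of items with exactly r/2 ones, and let F = {C,Ω}. The score (Σx(i) − r/2)² is a 0-certificate, so span 2 suffices for prompt learning. Every assignment to r/2 attributes occurs in C, so a safe algorithm needs a span larger than r/2.

The two directions of theorem 2 are stated separately, with explicit bounds.

**LEMMA 3:**

Suppose a prompt algorithm with span k and n rounds has error ε ≤ 1/4. Then for all B, C ∈ F there is a 2ε-certificate for C within B of weight at most $2^{k+2}n$.

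PROOF:

If B ⊆ C take q = 0. Otherwise let D be any distribution on C, and let D′ be any distribution on B with D′(B∖C) ≥ 2ε. Put T := D′(·|B∖C). Let a and a′ be the probabilities of deciding in a first opportunity drawn from T, after examples from D and from D′ respectively.

By lemma 2, a ≤ 1/4. In the environment (B,D′) the first opportunity is good, and it is passed up with probability at least 2ε(1−a′). Hence a′ ≥ 1/2. Lemma 1 now gives

$$\|\mu(D')-\mu(D)\|\ge\rho:=\frac1{2^{k+1}n}.$$

These differences form a compact convex set. Separating it from the open ball of radius ρ, we obtain a score p of weight 1 such that

$$E_{D'}\,p-E_D\,p\ge\rho\quad\text{for all such } D, D'. \tag{1}$$

If B and C are disjoint, then (1) applies to all point masses on B and on C. So q := (p − max_C p)/ρ is a certificate.

If they intersect, put p₀ := p − min_B p, and let b be the minimum of p₀ on B∖C. Let D′ put mass 2ε on a minimizer of p₀ in B∖C and the rest on a minimizer in B. Then (1) gives

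$$2\varepsilon b-p_0(y)\ge\rho\quad\text{for every } y\in C.$$

Taking y ∈ B∩C shows that b ≥ ρ. So q := p₀/b is a 2ε-certificate.

In both cases the weight is at most 2/ρ.

\* \* \* \*

**LEMMA 4:**

Let β := ε/(2d). Suppose that for all B, C ∈ F there is a (β/2)-certificate for C within B of weight at most W. Then the cyclic procedure with γ := β/(5W) and δ := ε/2, followed by the rule below, is prompt with error ε.

*Decide in x if and only if some distribution D′ on some B ∈ F satisfies D′(x) ≥ β and $\|\mu(D')-\hat\mu\|\le\gamma$.*

In words, the individual acts if his observations are consistent with x being a common example.

PROOF:

Let D := P(·|C) and assume $\|\hat\mu-\mu(D)\|\le\gamma$. This fails with probability at most ε/2.

Suppose the rule accepts some x ∉ C, by means of B and D′. The certificate q for C within B gives the contradiction

$$\beta\le E_{D'}\,q\le E_D\,q+2\gamma W\le \beta/2+2\beta/5 .$$

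So no bad decision is made.

Let R be the set of rejected items in C, and suppose D(R) ≥ dβ. The vectors φ(x) lie in an affine space of dimension d−1. By Carathéodory's theorem, D(·|R) has the same moments as some distribution on at most d points of R. Substitute this distribution for D(·|R) in D. The result is a distribution on C that has the moments of D and gives mass at least β to some x ∈ R. But then x is accepted, a contradiction.

Hence D(R) < ε/2. The claim follows because the first good opportunity is distributed according to D.

\* \* \* \*

PROOF of theorem 2 and corollary 2:

The theorem follows from lemmas 3 and 4, with lemma 1(ii) bounding the number of rounds.

If C is the set of minimizers of a score, then shifting and scaling this score gives a 0-certificate within Ω, and lemma 4 applies. Conversely, lemma 3 provides η-certificates within Ω for all η > 0. Minimizing η ≥ 0 subject to the inequalities that define a certificate is a linear program, so its value 0 is attained. The minimizers of the resulting score are exactly the members of C.

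\* \* \* \*

## 5. DOUBLING THE SPAN:

The rule of lemma 4 searches over distributions on 2^r items. We now show that twice the span makes this search unnecessary.

Keep φ and d as defined for span k. Let D := P(·|C) and $G:=E_D\,\varphi\varphi^{\top}$. The product of χ_S and χ_{S′} is $\chi_{S\triangle S'}$, so each entry of G is a moment of order at most 2k. There are at most d² such moments, and the cyclic procedure with span 2k estimates all of them. This gives a symmetric matrix Ĝ. Given the accuracy γ of the estimates, put

$$H:=\hat G+2d\gamma I,\qquad \Lambda(x):=\varphi(x)^{\top}H^{-1}\varphi(x).$$

We call Λ(x) the **surprise** of x. It is large when some score that was nearly zero on the examples is far from zero at x. Its reciprocal is a regularized Christoffel function, a known tool for estimating the support of a distribution (see Lasserre and Pauwels [2019]).

The **surprise rule** decides in the first opportunity x with Λ(x) ≤ 2d/ε. If H is singular, it never decides.

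The following is the main theorem.

**THEOREM 3:**

Let Ω ∈ F. If F is promptly learnable with span k, then F is efficiently promptly learnable with span 2k.

More precisely, suppose some prompt algorithm with span k and n₀ rounds has error $\sqrt{\varepsilon/(16d)}$. Put

$$W:=2^{k+2}n_0,\qquad \gamma:=\frac{\varepsilon}{13\,d^2W^2}.$$

Then the surprise rule is prompt with error ε after at most $d^2\lceil 2\gamma^{-2}\ln(4d^2/\varepsilon)\rceil$ rounds of the cyclic procedure with span 2k.

The given algorithm need not be computable, and nothing is assumed about how the concepts are described. The surprise rule uses neither this algorithm nor F. Only the number n₀ enters.

PROOF of theorem 3:

By lemma 1(ii), with probability at least 1−ε/2 every entry of Ĝ−G is at most γ in absolute value. Assume this. Then Ĝ−G has operator norm at most dγ, so in the order of positive semidefinite matrices

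$$G+d\gamma I\preceq H\preceq G+3d\gamma I. \tag{2}$$

In particular H is positive definite.

First we show that most good items are accepted. By the left half of (2),

$$E_D\,\Lambda=\operatorname{tr}(H^{-1}G)\le d .$$

By Markov's inequality, the first good opportunity has surprise above 2d/ε with probability at most ε/2.

Next we show that every bad item is rejected. Lemma 3 with B = Ω gives a score q = c·φ of weight at most W such that q ≥ 1 outside C and 0 ≤ q ≤ η on C, where η² = ε/(4d). By the right half of (2),

$$c^{\top}Hc\le E_D\,q^2+3d\gamma W^2\le\frac{\varepsilon}{4d}+\frac{3\varepsilon}{13d}<\frac{\varepsilon}{2d}.$$

For x ∉ C the Cauchy–Schwarz inequality gives

$$1\le q(x)^2\le (c^{\top}Hc)\,\Lambda(x).$$

Hence Λ(x) > 2d/ε.

Finally, if F is promptly learnable then n₀ can be taken to be a fixed polynomial in r and 1/ε. The computation consists of averaging, inverting a rational d×d matrix and evaluating a quadratic form. So it takes polynomial time.

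\* \* \* \*

A bad decision can only result from a failure of the estimate. Its probability can therefore be lowered to any δ at the cost of a factor of order ln(1/δ) in the number of rounds.

## 6. COUNTEREXAMPLE to theorem 3 when one attribute fewer is observed:

One might suspect that the factor 2 merely reflects the squaring in the last proof. We now show that not even one attribute can be saved.

Let F_k consist of the sets of minimizers of multilinear polynomials in x(1),…,x(r) that have degree at most k and integer coefficients between −r and r. The phenomenon is thus that a state is optimal for an unknown objective in which at most k attributes interact at a time. F₁ is Schlag's space of conjunctions.

Clearly Ω ∈ F_k. If p is such a polynomial, then p − min p is a 0-certificate within Ω of weight at most 2rd. So F_k is promptly learnable with span k.

Recall that NP ≠ RP is the assumption that satisfiability has no randomized polynomial time algorithm. It makes no difference here whether one-sided or two-sided error is allowed (Ko [1982]).

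**THEOREM 4:**

For every k ≥ 2 there is a c > 0 with the following property. If an efficient algorithm with span 2k−1 has error 1/3 and waste at most r^c on F_k for all large r, then NP = RP.

Nothing is assumed about the form of the algorithm's conjectures, and it may also learn from the opportunities it passes up. Together with the earlier results, this settles every span.

**COROLLARY 4:**

Let k ≥ 2 and consider F_k with span ℓ.

- If ℓ < k, it is not even patiently learnable.
- If k ≤ ℓ < 2k, it is promptly learnable. It is efficiently promptly learnable if and only if NP = RP.
- If ℓ ≥ 2k, it is efficiently promptly learnable.

The idea of the proof is to build one stream of observations that has two possible explanations. If a given formula is unsatisfiable, the stream can come from a concept under which certain test items are bad. If the formula is satisfiable, it can come from an environment in which almost all opportunities are test items and all are good. The individual's reaction to the test items then reveals which case holds.

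Two lemmas are needed. The first writes a computation into an item, so that a quadratic polynomial can check the computation while a few attributes disclose almost nothing about it. It adapts secret sharing (Shamir [1979], Ben-Or, Goldwasser and Wigderson [1988]) and is close to the private circuits of Ishai, Sahai and Wagner [2003].

**LEMMA 5:**

Fix ℓ. Let R(u,v) be a Boolean circuit, where u ∈ {0,1}^s. In polynomial time one can construct a number r₀, an integer polynomial Z ≥ 0 of degree at most 2 on $\{0,1\}^{r_0}$, and a randomized polynomial time map enc from the pairs accepted by R to $\{0,1\}^{r_0}$, such that:

(i) r₀ and the coefficients of Z are bounded by a polynomial in the size of R.

(ii) enc(u,v) always begins with u and is a zero of Z.

(iii) Every zero of Z begins with a u such that R accepts (u,v) for some v.

(iv) For every set S of at most ℓ attributes there is a set I ⊆ {1,…,s} with |I| ≤ ℓ such that the distribution of enc(u,v) on S depends only on $(u(i))_{i\in I}$.

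PROOF:

Fix a finite field K of characteristic 2 with distinct non-zero elements α₁,…,α_{2ℓ+1}. Write R with NAND gates, and give each wire a variable y_i, where y₁,…,y_s stand for u. Consider the following equations over K:

- y_i² + y_i = 0 for each wire,
- y_c + y_a y_b + 1 = 0 for each gate with inputs a, b and output c,
- y_out + 1 = 0 for the output wire.

Denote them by Q_e(y) = 0. Their solutions are exactly the accepting computations of R.

Let Y be the vector space of all tuples (f,h) = ((f_i),(h_e)) of polynomials in one variable over K with

$$\deg f_i\le\ell,\qquad \deg h_e\le 2\ell,\qquad h_e(0)=0 .$$

An array consists of ℓ+1 rows ρ₀,…,ρ_ℓ ∈ Y. It is written down as the bits of the free coefficients, so every bit string of the right length is an array. Call an array valid if the sum (f,h) of its rows satisfies

$$h_e(\alpha_j)=Q_e(f(\alpha_j))\quad\text{for all } e \text{ and } j. \tag{3}$$

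In a valid array, h_e and Q_e(f) have degree at most 2ℓ and agree at 2ℓ+1 points, so they are equal. Evaluating at 0 shows that f(0) is an accepting computation.

Now build a NAND circuit that takes an array as input and consists of three kinds of blocks.

- For each row ρ, a *row block* reads ρ and evaluates its components at 0, α₁,…,α_{2ℓ+1}.
- For each j, a *column block* reads only ρ₀(α_j),…,ρ_ℓ(α_j). It outputs 1 if and only if (3) holds for this j.
- For each i ≤ s, a *link block* reads only the f_i-components of ρ₀(0),…,ρ_ℓ(0). It outputs 1 if and only if their sum is 1.

There is one attribute for each input bit and one for each gate, with the outputs of the link blocks listed first. Each attribute belongs to one block, where input bits are counted with their row.

For a gate with inputs a, b and output c, put z := 1−c. On binary values, the expression ab − 2az − 2bz + 3z is zero if z = ab and positive otherwise. Let Z be the sum of these expressions over all gates, plus the sum of (1 − output) over all column blocks. The zeros of Z are exactly the correct evaluations of the circuit on valid arrays. This gives (i) and (iii).

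To define enc(u,v), let y be the computation of R on (u,v). Choose the f_i independently and uniformly among the polynomials of degree at most ℓ with f_i(0) = y_i. Put h_e := Q_e(f), so that (f,h) ∈ Y. Choose the rows uniformly subject to having the sum (f,h), and evaluate the circuit. This gives (ii).

For (iv), note that one of the ℓ+1 row blocks contains no attribute of S. Call its row the missing row. The other ℓ rows are jointly uniform and independent of (f,h). Let J and I index the column blocks and the link blocks that meet S.

The missing row influences S only through its values at α_j for j ∈ J, and through its f_i-components at 0 for i ∈ I. By (3), the former are determined by the other rows and f(α_j). The latter are determined by the other rows and u(i). So the attributes in S are a fixed function of the other rows, of $(f(\alpha_j))_{j\in J}$ and of $(u(i))_{i\in I}$.

Since |J| ≤ ℓ and the α_j are non-zero, interpolation shows that $(f(\alpha_j))_{j\in J}$ is uniformly distributed, whatever y is. This proves (iv).

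\* \* \* \*

The second lemma is the source of the number 2k−1. It uses the symmetrization of Minsky and Papert [1969] together with the familiar weights of Lagrange interpolation.

**LEMMA 6:**

Let M ≥ 2 be an integer and s := (2k−1)M. There are distributions π₀ and π₁ on {0,1}^s and an integer polynomial g of degree k such that:

(i) π₀ and π₁ agree on every set of at most 2k−1 coordinates.

(ii) g vanishes on the support of π₀, g(0) > 0, and |g| ≤ s^k on {0,1}^s. The absolute values of the coefficients of g sum to at most (2s)^k.

(iii) π₁(u ≠ 0) ≤ 4^k/M.

Moreover π₀ can be sampled, and g written down, in time polynomial in M.

PROOF:

Put a₀ := 0, a₁ := 1 and a_j := (j−1)M for 2 ≤ j ≤ 2k. Let $\omega_j:=1/\prod_{i\ne j}|a_j-a_i|$. For every real polynomial f of degree less than 2k,

$$\sum_{j=0}^{2k}(-1)^j\omega_j f(a_j)=0, \tag{4}$$

because the left side is the coefficient of degree 2k in Lagrange's formula for f. In particular the ω_j with odd j and those with even j have the same sum.

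To sample π₀, choose an odd j with probability proportional to ω_j, and then choose u uniformly among the strings with a_j ones. Define π₁ in the same way with even j.

Given that u has a ones, the probability that b specified coordinates all equal 1 is

$$\frac{a(a-1)\cdots(a-b+1)}{s(s-1)\cdots(s-b+1)}.$$

This is a polynomial of degree b in a. By (4), these probabilities are the same under π₀ and π₁ for b < 2k. Inclusion and exclusion gives (i).

Part (ii) holds for $g(u):=\prod_{j\text{ odd}}\big(a_j-\sum_i u(i)\big)$.

For (iii), compute

$$\frac1{\omega_0}=(2k-1)!\,M^{2k-1},\qquad \frac1{\omega_j}=(a_j-1)(j-1)!\,(2k-j)!\,M^{2k-1}\quad(j\ge2).$$

Therefore

$$\pi_1(u\ne0)\le\sum_{j\ge2}\frac{\omega_j}{\omega_0}=\sum_{j\ge2}\binom{2k-1}{j-1}\frac1{a_j-1}\le\frac{2^{2k-1}}{M-1}\le\frac{4^k}{M}.$$

\* \* \* \*

PROOF of theorem 4:

Let ψ(v) be a Boolean formula. Let M be the larger of its size and a sufficiently large constant, and take π₀, π₁ and g from lemma 6. Apply lemma 5, with ℓ = 2k−1, to the circuit

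$$R(u,v):=\big[\,g(u)\ge0\ \text{ or }\ v\text{ satisfies }\psi\,\big].$$

Writing u for the first s attributes of x, put

$$p(x):=g(u)+(s^k+1)\,Z(x).$$

Since k ≥ 2, this polynomial has degree at most k. There is an integer A, depending only on k, such that r := M^A bounds both r₀ and the absolute values of the coefficients of the multilinear form of p. Add r−r₀ further attributes, which enc sets to 0. Then the set C of minimizers of p belongs to F_k.

Put c := 1/(2A) and m := ⌊√M⌋, so that the given algorithm has waste at most m. Define two distributions on items:

- D₀ is the distribution of enc(u,0), where u is drawn from π₀.
- T is the distribution of enc(0,0).

Both are well defined, because g(u) ≥ 0 for the strings u involved. Both can be sampled without knowing whether ψ is satisfiable.

Consider the following test. Run the algorithm with examples from D₀ and m+1 opportunities from T. Answer "satisfiable" if and only if it decides.

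case #1: ψ is unsatisfiable.

If Z(x) ≥ 1 then p(x) ≥ 1. If Z(x) = 0 then g(u) ≥ 0 by lemma 5(iii). So p ≥ 0 everywhere. Furthermore p = 0 on the support of D₀, and p = g(0) > 0 on the support of T. Hence D₀ is a distribution on C and T is a distribution on Ω∖C. By lemma 2, the test answers "satisfiable" with probability at most 1/3.

case #2: ψ has a satisfying assignment v*.

Define D₁ as follows. Draw u from π₁, and take enc(0,0) if u = 0 and enc(u,v*) otherwise. In the environment (Ω,D₁) every opportunity is good. So there the algorithm decides within m+1 opportunities with probability at least 2/3.

By lemma 5(iv) and lemma 6(i), D₀ and D₁ agree on every set of at most 2k−1 attributes. By lemma 1(i), applied with span 2k−1, the learning phase has exactly the same distribution in the test as in this environment.

By lemma 6(iii), D₁ and T are at total variation distance at most 4^k/M. So the test answers "satisfiable" with probability at least 2/3 − (m+1)4^k/M. This exceeds 1/2 because M is large.

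The test takes polynomial time, and its rational coins can be simulated by fair ones with negligible error. Repeating it decides satisfiability with bounded error. Hence NP = RP.

\* \* \* \*

One more attribute destroys the construction. The polynomial g² has degree 2k, and its average is zero under D₀ but not under D₁.

PROOF of corollary 4:

For large r, F_k contains the concept "x(1)+…+x(k) is even". The uniform distributions D on this concept and T on its complement agree on every set of fewer than k attributes. Let ℓ < k, and consider an algorithm with error ε and finite waste that is given examples and opportunities from T. This is the environment (Ω,T), so it decides with probability at least 1−ε. By lemmas 1 and 2 it decides with probability at most ε. Hence ε ≥ 1/2.

If NP = RP, the rule of lemma 4 can be carried out efficiently. Indeed, we may take B = Ω there. By Carathéodory's theorem, D′ can be taken to consist of mass β on x and further mass on at most d items. Once these items are guessed, the condition is a linear program. So acceptance is a problem in NP, and it can be tested with arbitrarily small one-sided error.

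The remaining statements follow from theorems 2, 3 and 4.

\* \* \* \*

## 7. PATIENT DECISIONS:

Theorem 4 leaves the individual one way out. Opportunities are observed in full, so by waiting he learns which combinations of attributes occur, although not which of them are good. The next theorem shows that polynomial waste removes the computational obstacle with no increase in span. It also enlarges what can be learned.

Say that a score p **separates** C if p ≥ 1 on C and p ≤ −1 outside C.

**THEOREM 5:**

Let Ω ∈ F. The following are equivalent.

(i) F is patiently learnable with span k.

(ii) There is a polynomial w such that every C ∈ F is separated by a score of weight at most w(r).

(iii) F is efficiently patiently learnable with span k.

For the minimizers of an integer polynomial p, the score 1 − 2(p − min p) is separating, so F_k satisfies (ii). Hence, if NP ≠ RP, the waste needed by an efficient individual whose span is between k and 2k−1 lies between two positive powers of r, the lower bound holding for infinitely many r.

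The proof also shows that for fixed r, algorithms with finite waste and arbitrarily small error exist exactly when every concept is separated by some score. This is the last line of the table in the introduction.

PROOF of theorem 5:

Clearly (iii) implies (i).

"(i) implies (ii)": Take an algorithm with error 1/4 and n rounds. The constant 1 separates Ω, so let C ≠ Ω. Let D be a distribution on C and T a distribution on Ω∖C, and draw the opportunities from T. After examples from T the algorithm decides with probability at least 3/4, since this is the environment (Ω,T). After examples from D it decides with probability at most 1/4, by lemma 2. So ‖μ(D)−μ(T)‖ ≥ 1/(2^k n) by lemma 1.

As in lemma 3, there is a score of weight 1 whose minimum on C exceeds its maximum outside C by at least 1/(2^k n). Subtract the midpoint of these two values and multiply by $2^{k+1}n$. The result separates C and has weight at most $2^{k+2}n$.

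"(ii) implies (iii)": The idea is to keep a running estimate of the number of good opportunities seen so far. The estimate hardly moves at bad opportunities, so the individual can decide when it crosses a random level.

Let the integer W ≥ 1 bound the weights in (ii). Put γ := ε/(176W³) and L := ⌈2d/γ²⌉. Use the cyclic procedure with δ = ε/2, and condition on an estimate with $\|\hat\mu-\mu(D)\|\le\gamma$, where D := P(·|C). For f ∈ [0,1]^t define

$$e(f):=\Big\|\sum_{i\le t}f_i\,(\varphi(x_i)-\hat\mu)\Big\|,\qquad V_t:=\max_{f\in[0,1]^t}\Big[\sum_{i\le t}f_i-2W e(f)\Big].$$

V_t is the value of a linear program. It is symmetric in x₁,…,x_t and nondecreasing in t, with V₀ = 0.

The individual draws U uniformly from [0,L] and decides at the first t with V_t > U. Equivalently, if he has not yet decided, he decides at t with probability (min(V_t,L) − V_{t−1})/(L − V_{t−1}). So the algorithm is efficient.

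Let z_i be 1 if x_i is good and 0 otherwise. Put N_t := z₁+…+z_t and e_t := e(z). The choice f = z shows that

$$V_t\ge N_t-2We_t. \tag{5}$$

First we show that a maximizer f puts little mass on bad items. Let σ be this mass. Let p = c·φ separate C, with weight at most W, and put $b:=c\cdot\hat\mu$. Then 1/2 ≤ b ≤ W. Moreover

$$b\sum f_i\;\le\;\sum f_i\,p(x_i)+We(f)\;\le\;\sum z_i\,p(x_i)-\sigma+We(f)\;\le\; bN_t+We_t-\sigma+We(f).$$

Dividing by b gives V_t ≤ N_t + 2We_t − σ/W. With (5), this yields σ ≤ 4W²e_t.

Next we bound the increments of V at bad opportunities. Setting f_i to 0 lowers the objective by at most (1+4W)f_i ≤ 5Wf_i. So the losses in V_t from deleting a single bad item, summed over the bad items, are at most 20W³e_t. The items are exchangeable, and V_t − V_{t−1} is the loss from deleting the last one. Hence for every j,

$$E\big[(V_t-V_{t-1})\,\mathbf 1\{z_t=0,\ N_t=j\}\big]\le\frac{20W^3}{t}\,E\big[e_t\,\mathbf 1\{N_t=j\}\big]. \tag{6}$$

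Given their positions, the good items are independent draws from D. Bounding the maximum norm by the Euclidean norm, we get

$$E[e_t\mid N_t=j]\le j\gamma+\sqrt{jd}. \tag{7}$$

For j = 0 the right side of (6) vanishes. For j ≥ 1, the quantity (j/t)·Prob(N_t = j) is the probability that x_t is the j-th good opportunity, and these probabilities sum to 1 over t. So the sum of (6) over t is at most $20W^3(\gamma+\sqrt{d/j})$.

Given the items, the probability of deciding at t is at most (V_t − V_{t−1})/L. Summing over j < 2L, a bad decision before the 2L-th good opportunity has probability at most

$$40W^3\big(\gamma+\sqrt{2d/L}\big)\le 80W^3\gamma .$$

Finally, suppose he has not decided by the 2L-th good opportunity. At that time V_t ≤ L, so 2We_t ≥ L by (5). The bound (7) holds at that time with j = 2L, since e_t depends only on the good items. By Markov's inequality this event has probability at most

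$$4W\gamma+2W\sqrt{2d/L}\le6W\gamma.$$

Including the failure of the estimate, the error is at most ε/2 + 86W³γ < ε, with waste 2L−1.

\* \* \* \*

## 8. DISCUSSION:

Limits on attention and limits on computation are usually modelled separately in the theory of decisions. Schlag [1991] and Liang, Mu and Syrgkanis [2022] ask where scarce attention should be directed. Aragones, Gilboa, Postlewaite and Schmeidler [2005] show that it can be computationally hard to find regularities in data that are fully available. In the present model the two limits are linked. The computational difficulty arises from seeing the examples in fragments, and it disappears when the fragments are twice as large as information alone requires. In between, it appears as hesitation.

Our prompt learning is equivalent to learning from positive examples without false positives, in the sense of Valiant [1984] but without his membership queries. Such a learner yields a prompt algorithm, and conversely the rule of lemma 4 is such a learner. Theorem 2 is therefore the counterpart, for bounded perception, of the characterizations by Natarajan [1987] and Shvaytser [1990]. Hanneke, Mehrotra, Velegkas and Zampetakis [2026] treat the model with queries and full perception.

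For bounded perception with labelled examples, Birkendorf, Dichterman, Jackson, Klasner and Simon [1998] give an information-theoretic characterization of learnability. The first step of lemma 3 is an indistinguishability argument of the kind used there. Our certificates resemble the one-sided approximating polynomials that Kanade and Thaler [2014] use as a sufficient condition for reliable learning. Here they are also necessary, and this is what allows theorem 3 to cover every algorithm at once. The observation that squaring doubles the number of attributes involved is familiar from regression (Cesa-Bianchi, Shalev-Shwartz and Shamir [2011]).

Montanari [2015] and Bresler, Gamarnik and Shah [2014] showed that reducing data to their moments can make the estimation of parameters intractable. Jayakumar, Shukla, Vuffray, Lokhov and Misra [2026] show that higher moments restore tractability for Ising models, and they ask for the lowest order that does so. Theorems 3 and 4 answer the corresponding question for the decision problem studied here. The upper bound holds uniformly over hypothesis spaces, and the lower bound matches it to the last attribute.

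Theorem 4 places no restriction on the learner's hypotheses. With fully observed examples there are barriers to deriving such statements from NP-hardness (Applebaum, Barak and Xiao [2008]). Blanc, Koch, Strassle and Tan [2025] avoid them by limiting the number of examples. Our reduction allows any polynomial number. It works because glimpses of D₁ can be simulated by someone who cannot sample D₁ itself.

The principle behind theorem 5, that moments determine a threshold function once the distribution of items is known, goes back to Chow [1961]. Daniely and Feldman [2019] and Kou, Wang and Meka [2026] use unlabelled data in this way to learn halfspaces with a margin. What is added here is the converse, and a stopping rule that needs neither negative examples nor knowledge of P(C), and whose waste does not depend on how rare the phenomenon is.

The assumption Ω ∈ F cannot be dropped from theorem 3. For each r, let F contain a single concept: the items of even parity if r belongs to some fixed undecidable set, and those of odd parity otherwise. With no limit on computation there is nothing to learn. But when P is uniform and the span is less than r, the examples look the same in both cases. A program with small error would therefore decide the set.

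The results have other limits as well. The span is fixed while r grows, and the polynomial bounds are crude. Theorem 4 concerns the worst environment. We have also not identified the exactly optimal attention for a given prior and horizon, which Schlag does under independence. On the other hand, every algorithm in this paper gathers its information by a fixed rotation. So, up to a polynomial loss, his advice to diversify attention holds for every hypothesis space considered here and under any dependence among the attributes.

## REFERENCES to related papers:

Applebaum B., Barak B., Xiao D., "On Basing Lower-Bounds for Learning on Worst-Case Assumptions", 49th IEEE Symp. on Found. of Comp. Sci. (2008).

Aragones E., Gilboa I., Postlewaite A., Schmeidler D., "Fact-Free Learning", Amer. Econ. Rev. 95, 1355-1368 (2005).

Ben-David S., Dichterman E., "Learning with Restricted Focus of Attention", J. Comput. Syst. Sci. 56, 277-298 (1998).

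Ben-Or M., Goldwasser S., Wigderson A., "Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation", 20th ACM Symp. on Theory of Comp., 1-10 (1988).

Birkendorf A., Dichterman E., Jackson J., Klasner N., Simon H. U., "On Restricted-Focus-of-Attention Learnability of Boolean Functions", Machine Learning 30, 89-123 (1998).

Blanc G., Koch C., Strassle C., Tan L.-Y., "Computational-Statistical Tradeoffs from NP-hardness", arXiv:2507.13222 (2025).

Bresler G., Gamarnik D., Shah D., "Hardness of Parameter Estimation in Graphical Models", Adv. Neural Inf. Proc. Syst. 27 (2014).

Cesa-Bianchi N., Shalev-Shwartz S., Shamir O., "Efficient Learning with Partially Observed Attributes", J. Mach. Learn. Res. 12, 2857-2878 (2011).

Chow C. K., "On the Characterization of Threshold Functions", Symp. on Switching Circuit Theory and Logical Design, 34-38 (1961).

Daniely A., Feldman V., "Locally Private Learning without Interaction Requires Separation", Adv. Neural Inf. Proc. Syst. 32 (2019).

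Hanneke S., Mehrotra A., Velegkas G., Zampetakis M., "What is Learnable in Valiant's Theory of the Learnable?", arXiv:2605.13840 (2026).

Ishai Y., Sahai A., Wagner D., "Private Circuits: Securing Hardware against Probing Attacks", CRYPTO, 463-481 (2003).

Jayakumar A., Shukla S., Vuffray M., Lokhov A. Y., Misra S., "Computationally Sufficient Statistics for Ising Models", arXiv:2602.12449 (2026).

Kanade V., Thaler J., "Distribution-Independent Reliable Learning", 27th Conf. on Learning Theory, arXiv:1402.5164 (2014).

Ko K.-I., "Some Observations on the Probabilistic Algorithms and NP-hard Problems", Inf. Proc. Letters 14, 39-43 (1982).

Kou Y., Wang Y., Meka R., "Learning with Erasures", arXiv:2612.39885 (2026).

Lasserre J. B., Pauwels E., "The Empirical Christoffel Function with Applications in Data Analysis", Adv. Comput. Math. 45, 1439-1468 (2019).

Liang A., Mu X., Syrgkanis V., "Dynamically Aggregating Diverse Information", Econometrica 90, 47-80 (2022).

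Minsky M., Papert S., "Perceptrons", MIT Press (1969).

Montanari A., "Computational Implications of Reducing Data to Sufficient Statistics", Electron. J. Statist. 9, 2370-2390 (2015).

Natarajan B. K., "On Learning Boolean Functions", 19th ACM Symp. on Theory of Comp., 296-304 (1987).

Schlag K., "Bounded Perception and Learning how to Decide", Discussion Paper No. 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).

Shamir A., "How to Share a Secret", Comm. ACM 22, 612-613 (1979).

Shvaytser H., "A Necessary Condition for Learning from Positive Examples", Machine Learning 5, 101-113 (1990).

Valiant L. G., "A Theory of the Learnable", Comm. ACM 27, 1134-1142 (1984).
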